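# Exact Minimax Forecasting of Smoothly Drifting Relationships Using Observation-Driven Neural Network Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a least squares ensemble of observation-driven neural networks can attain the minimax forecast risk, including its constant, when a nonlinear relationship drifts over time. The networks share a fixed, infinitely wide hidden layer with eigenvalues of order $j^{-b}$. We study one-step forecasts after a burn-in, with exogenous geometrically mixing predictors, i.i.d. errors, and a time-periodic Sobolev class with smoothness $s>b-1$ in the predictors and $r>0$ in time. Polylogarithmically many candidates, combined by leverage-corrected recursive least squares, are asymptotically minimax under Gaussian errors. The procedure uses no knowledge of the smoothness, the eigenvalues or the noise level. If $r>3/2$ and $3b/2\le s<3b$, it is also asymptotically minimax under unknown symmetric error densities that satisfy regularity conditions. In contrast, with i.i.d. predictors, every deterministic nonnegative combination of non-overshooting squared-loss candidates loses a power of the sample size. This includes the best tuned single candidate.

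**Keywords:** observation-driven dynamics, forecast combination, time-varying nonparametric regression, minimax constant.

**JEL Classification:** C14, C22, C45, C53.

## 1 Introduction

A forecaster who faces a nonlinear and changing relationship has to decide how much detail to fit, how quickly to discount old data, and how to treat large errors. Observation-driven filters (Creal et al., 2013) encode these decisions in a few hyperparameters and then need one gradient step per observation. Kooiker, van Brummelen and Schaumburg (2026), henceforth KBS, run many observation-driven neural networks (ODNNs) with different hyperparameters and combine them by recursive least squares (RLS). In their inflation application, unrestricted weights outperform both averaging and selection.

The theory in KBS concerns stationary data and a fixed pool, and it compares the ensemble with the best combination from that pool. It leaves open how well the ensemble tracks a changing relationship, how large the pool should be, and how much is lost by replacing re-estimation with gradient steps.

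This paper answers these questions for ODNNs with a fixed, infinitely wide hidden layer, in a Sobolev model with exogenous predictors. We derive the exact asymptotic minimax risk over all forecasters under Gaussian errors. Above a smoothness threshold, an ensemble of $O(\log^7T)$ candidates attains it. To first order, therefore, no method improves on its worst-case risk, even a method that knows the smoothness and re-estimates at every date. On a narrower smoothness range, the ensemble also adapts to an unknown symmetric error density.

We also show that combining achieves something that tuning cannot. With i.i.d. predictors, deterministic nonnegative combinations of non-overshooting squared-loss candidates have a polynomially slower rate. A step size large enough to follow the fine features of the relationship adds too much noise to the coarse features. Weights of opposite signs cancel this noise.

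The closest earlier work is Giraud et al. (2015), who aggregate normalized gradient filters to obtain adaptive minimax rates for time-varying autoregressions of fixed order. They build on Moulines et al. (2005), who reduce tracking bias by combining two step sizes. Related extrapolation ideas appear in Dieuleveut et al. (2020) and Bach (2021), and affine combinations of two filters in Bershad et al. (2008). Dieuleveut and Bach (2016) obtain optimal nonparametric rates for a static relationship with tuned, averaged gradient descent. Raj et al. (2020) and Wang et al. (2026) give tracking bounds under path-length conditions. These papers do not provide exact minimax constants.

Exact constants and adaptation to them originate with Pinsker (1980) and Efromovich and Pinsker (1984); see Efromovich (1996) for the role of Fisher information. Our constant is of the logarithmic, water-filling type known from prediction and filtering (Xu and Liang, 2010; No and Weissman, 2014). Our contribution is to establish it for a drifting regression function and to show that a small pool of constant-step gradient filters attains it.

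Section 2 describes the model and the ensemble. Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2 Model

### 2.1 Forecasting problem

Let $y_t$ be the outcome that is forecast one step ahead from the predictors $x_t$. We assume that
$$
y_t=G_t(x_t)+\varepsilon_t,\qquad t=1,\dots,T,
$$
where $G=(G_t)$ is an unknown deterministic sequence of functions. A forecast $\hat y_t$ is any measurable function of $x_1,\dots,x_t$ and $y_1,\dots,y_{t-1}$. After a burn-in of $T_0=\lfloor T/\log T\rfloor$ observations, its cumulative excess risk is
$$
R_T(\hat y,G)=\sum_{t=T_0+1}^T\mathbb E\big(\hat y_t-G_t(x_t)\big)^2 .
$$

### 2.2 Observation-driven neural networks

Let $P$ be the law of $x_t$ and let $a(x)\in\ell^2$ be the output of the fixed hidden layer. In its principal coordinates,
$$
a(x)=\big(\sqrt{\lambda_j}\,\phi_j(x)\big)_{j\ge1},
$$
where $\lambda_1\ge\lambda_2\ge\dots>0$ and the $\phi_j$ are orthonormal in $L^2(P)$. Write $a_t=a(x_t)$.

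A candidate is the restricted filter of KBS with step size $\alpha$, persistence $\gamma=1-\kappa$ and Huber threshold $\delta\in(0,\infty]$:
$$
f_t=\langle\theta_{t-1},a_t\rangle,\qquad
\theta_t=\gamma\theta_{t-1}+\alpha\,\psi_\delta(y_t-f_t)\,a_t,\qquad\theta_0=0. \tag{1}
$$
Here $\psi_\delta(e)=\max\{-\delta,\min\{e,\delta\}\}$, and $\delta=\infty$ gives squared loss. The forecasts depend on the hidden layer only through the kernel $\langle a(x),a(x')\rangle$. Running the filter therefore requires neither $\lambda_j$ nor $\phi_j$.

### 2.3 Hyperparameter weights

Let $m=\lceil\log^2T\rceil$. The pool contains all candidates with
$$
\alpha,\kappa\in\{e^{-i/m}:i\in\mathbb N\}\cap[T^{-3},1/4],\qquad
\delta\in\{\infty,\delta_1,\dots,\delta_{\lceil\log T\rceil}\},
$$
where $\delta_1,\delta_2,\dots$ is a fixed enumeration of the positive rationals. Its size is $K=O(\log^7T)$.

Stack the candidate forecasts in $\mathbf f_t\in\mathbb R^K$. For $t\ge T_0$, the RLS quantities are
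$$
P_t=\Big(\mathrm{Id}+\sum_{T_0<i\le t}\mathbf f_i\mathbf f_i^\top\Big)^{-1},\qquad
\hat{\mathbf w}_t=P_t\sum_{T_0<i\le t}\mathbf f_i\,y_i .
$$
For $t>T_0$, the ensemble forecast is
$$
\hat y^{\rm ens}_t=\frac{\mathbf f_t^\top\hat{\mathbf w}_{t-1}}{1+\mathbf f_t^\top P_{t-1}\mathbf f_t}. \tag{2}
$$
KBS use the numerator alone. The denominator is the leverage correction of Vovk (2001) and Azoury and Warmuth (2001), and RLS already computes it as part of its gain.

## 3 Theoretical Properties

We first determine the minimax risk and show that the ensemble attains it. We then consider unknown error densities and nonnegative weights.

### 3.1 Minimax optimality of the ensemble

**Assumption 3.1:**

*(i) The predictors are stationary and $\beta$-mixing with geometrically decaying coefficients.*

*(ii) The errors are i.i.d. and independent of the predictor process. They have mean zero, variance $\sigma^2>0$ and a finite moment of some order greater than two.*

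*(iii) We have $\|a(x)\|\le1$ for all $x$, and $j^b\lambda_j\to c_\lambda\in(0,\infty)$ for some $b>1$.*

For integers $-T/2<l\le T/2$, put $\omega_l=2\pi l/T$ and $e_l(t)=\cos(\omega_lt)+\sin(\omega_lt)$. These sequences are orthonormal under averaging over $t=1,\dots,T$. For $s,r,Q>0$, let $\mathcal G$ consist of all
$$
G_t(x)=\sum_{j,l}g_{jl}\,\phi_j(x)e_l(t)
\quad\text{with}\quad
\sum_{j,l}A_{jl}\,g_{jl}^2\le Q,\qquad A_{jl}=j^{2s}+|2\pi l|^{2r}.
$$
This is a Sobolev class with smoothness $s$ in the predictors and $r$ in rescaled time $t/T$, with the usual periodic boundary convention. Define
$$
\rho=\frac1{2s}+\frac1{2r},\qquad
\mathcal V=\frac{\Gamma(1+\frac1{2s})\,\Gamma(1+\frac1{2r})}{\pi\,\Gamma(1+\rho)},
$$
and, for a noise level $\varsigma>0$,
$$
R_T^*(\varsigma)=\frac1\rho\,(\varsigma\mathcal V)^{1/(1+\rho)}\big((1+\rho)QT\big)^{\rho/(1+\rho)}. \tag{3}
$$

**Theorem 3.1:** *Let Assumption 3.1 hold and let $s>b-1$. Then, as $T\to\infty$,*
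$$
\sup_{G\in\mathcal G}R_T(\hat y^{\rm ens},G)\le(1+o(1))\,R_T^*(\sigma^2).
$$

**Theorem 3.2:** *Let Assumption 3.1 hold and let $s>b-1$. Suppose that the errors have an absolutely continuous density with finite Fisher information $I$ for location. Then*
$$
\inf_{\hat y}\sup_{G\in\mathcal G}R_T(\hat y,G)\ge(1-o(1))\,R_T^*(1/I).
$$
*The infimum includes forecasters that know $\mathcal G$ and the laws of the predictors and errors.*

For Gaussian errors $1/I=\sigma^2$, which gives our main conclusion.

**Corollary 3.1:** *Under Assumption 3.1 with Gaussian errors, and for every $s>b-1$, $r>0$ and $Q>0$,*
$$
\sup_{G\in\mathcal G}R_T(\hat y^{\rm ens},G)\sim\inf_{\hat y}\sup_{G\in\mathcal G}R_T(\hat y,G)\sim R_T^*(\sigma^2).
$$

The proofs are in Appendices C and D.1. The risk includes the cost of learning the weights, and no rank condition is placed on the candidate forecasts.

As an example, let $P$ be uniform on the $d$-dimensional sphere. Take ReLU units with uniformly distributed directions and biases uniform on $[-1,1]$. Their kernel is a polynomial plus a multiple of $\|x-x'\|^3$ (Bach, 2023). The $\phi_j$ are spherical harmonics, $b=1+3/d$, and the class has $sd$ derivatives in $x$. The condition $s>b-1$ then asks for more than three derivatives, whatever the dimension.

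The proof of Theorem 3.1 also explains the role of the hyperparameters. On the component $\phi_j$ at frequency $\omega$, a squared-loss candidate acts approximately through the transfer function
$$
H_{\alpha,\kappa}(\lambda_j,\omega)=\frac{\alpha\lambda_j}{e^{\mathrm i\omega}-1+\kappa+\alpha\lambda_j}. \tag{4}
$$
The denominator is affine in $(\alpha,\kappa)$. As a result, products of such functions are signed mixtures of their derivatives in $\alpha$ and $\kappa$. Filters run in parallel can thus reproduce filters applied in sequence, and these are rich enough to approximate the minimax filter.

### 3.2 Adaptation to the error density

For non-Gaussian errors, $1/I<\sigma^2$. The Huber thresholds in the pool can close this gap.

**Assumption 3.2:** *The error density $p_\varepsilon$ is symmetric, positive and Lipschitz, with finite Fisher information $I$.*

**Theorem 3.3:** *Let Assumptions 3.1 and 3.2 hold, and let $r>3/2$ and $3b/2\le s<3b$. Then*
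$$
\sup_{G\in\mathcal G}R_T(\hat y^{\rm ens},G)\sim\inf_{\hat y}\sup_{G\in\mathcal G}R_T(\hat y,G)\sim R_T^*(1/I).
$$

The proof is in Appendix C. Linear combinations of the functions $\psi_\delta$ approximate the unknown score, so the ensemble becomes efficient without estimating the density. The additional smoothness restrictions control the nonlinearity of the Huber update. We do not claim that they are necessary.

### 3.3 Nonnegative hyperparameter weights

Let
$$
\rho_+=\frac b{2s}+\frac1{2r}>\rho .
$$

**Theorem 3.4:** *Let Assumption 3.1 hold with i.i.d. predictors, and let $s,r,Q>0$. There is $c>0$ such that, for all large $T$, some $G\in\mathcal G$ has the following property. For every finite pool of candidates (1) with $\delta_k=\infty$ and $0<\alpha_k\le\gamma_k\le1$, and all deterministic weights $w_{k,t}\ge0$, the forecast $\hat y_t=\sum_kw_{k,t}f_{k,t}$ satisfies*
$$
R_T(\hat y,G)\ge c\,T^{\rho_+/(1+\rho_+)}.
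$$

The proof is in Appendix D.2. The condition $\alpha_k\le\gamma_k$ rules out overshooting. The pool may be arbitrarily large, and both the pool and the weights may be chosen with knowledge of $G$.

For $s>b-1$, the proof of Theorem 3.1 constructs deterministic signed weights on such candidates with risk of order $T^{\rho/(1+\rho)}$. The polynomial gap is therefore due to the sign restriction. For instance, take the ReLU example with $d=1$, $s=4$ and $r=2$. The ensemble has risk of order $T^{3/11}$, while these nonnegative combinations have risk at least of order $T^{3/7}$.

## 4 Conclusion

In the model studied here, a polylogarithmic pool of gradient filters combined by least squares attains the exact minimax risk under Gaussian errors. Step sizes and weight decays together produce the optimal smoothing over predictors and time. On a restricted smoothness range, Huber thresholds also produce the efficient score for symmetric errors.

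The results assume a fixed, infinitely wide hidden layer, exogenous predictors and a one-step horizon. Updated hidden layers, finite widths, lagged outcomes as predictors and longer horizons remain open.

## A Construction of the weights

This appendix constructs a nearly minimax transfer function and represents it on the grid of Section 2.3.

We use the following notation up to the end of Appendix D.1. Fix $\varsigma>0$ and define $\mu$ by
$$
TQ=\frac{\varsigma\mathcal V\mu^{1+\rho}}{1+\rho},\qquad\text{so that}\qquad R_T^*(\varsigma)=\frac{\varsigma\mathcal V\mu^\rho}{\rho}. \tag{5}
$$
Put $J=\mu^{1/(2s)}$, $M=\mu^{1/(2r)}$, $n=T/M$, $\alpha_*=J^b/n$ and $L=\log T$. Then
$$
JM=\mu^\rho\asymp T/\mu,\qquad n\asymp\mu J,\qquad
\alpha_*\asymp J^{b-1-2s},\qquad\mu\alpha_*^2\asymp J^{2(b-1-s)}. \tag{6}
$$
Thus $J$ and $M$ grow like powers of $T$. Because $s>b-1$, both $\alpha_*$ and $\mu\alpha_*^2$ decay like powers of $T$.

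Constants $c,C>0$ do not depend on $T$, $t$ or $G$. We write $x\lesssim y$ for $x\le CL^Cy$. A quantity is *negligible* if it is $O(T^{-k})$ for every $k$.

Let $\zeta=e^{\mathrm i\omega}-1$ for $|\omega|\le\pi$, so that $2|\omega|/\pi\le|\zeta|\le|\omega|$. The identity $|\zeta+x|^2=x^2+(1-x)|\zeta|^2$ gives
$$
|\zeta+x|\ge\max\{x,(x+|\zeta|)/2\},\qquad0\le x\le1/2. \tag{7}
$$
For a transfer function, put $\|H\|^2=\sum_j\int_{-\pi}^\pi|H(\lambda_j,\omega)|^2\,d\omega/(2\pi)$.

### A.1 A polynomial filter

On $\{\xi>0,\ \nu\in\mathbb R\}$, define
$$
A=\xi^{2s}+|\nu|^{2r},\qquad W=\frac1{1+\xi^b},\qquad X=\frac1{1+\mathrm i\nu},\qquad d\Omega=\frac{d\xi\,d\nu}{2\pi}.
$$
Since $\Omega\{A\le z\}=\mathcal Vz^\rho$, we have
$$
\int\log^+(1/A)\,d\Omega=\frac{\mathcal V}\rho,\qquad
\int(1-A)_+\,d\Omega=\frac{\mathcal V}{1+\rho}. \tag{8}
$$
Let $\mathcal V_0=\mathcal V/\rho-\mathcal V/(1+\rho)$, and fix an integer $N>\max\{r,s/b\}$.

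**Lemma A.1:** *For every $\eta>0$ there is a real polynomial $\Pi(W,X)$ such that $WX$ divides $\Pi$, $(1-WX)^N$ divides $1-\Pi$, and*
$$
|1-\Pi|^2\le(1+\eta)A,\qquad\int|\Pi|^2\,d\Omega\le\mathcal V_0+\eta .
$$

*Proof. Step 1: the modulus.* Put $Z=\operatorname{Re}X=|X|^2$ and $D=|1-WX|^2=1-WZ(2-W)$. Since $\sqrt D\le\xi^b+|\nu|$, we have $D^N/A\to0$ as $(\xi,\nu)\to0$. For $z>0$, define
$$
\Phi=\max\{\log^+(1/A)+N\log D,\,-z\},\qquad\text{so that}\qquad D^Ne^{-\Phi}=\min\{1,A,e^zD^N\}.
$$
Near $(W,Z)=(1,1)$ we have $\Phi=-z$. For small $WZ$ we have $A\ge1$ and $\Phi=N\log D$. Hence $\Phi/(WZ)$ extends continuously to $(W,Z)\in[0,1]^2$.

*Step 2: approximation.* Because $X+\bar X=2Z$ and $X\bar X=Z$, each $\operatorname{Re}X^i$ with $i\ge1$ is a polynomial in $Z$ of degree exactly $i$ without constant term. By the Weierstrass theorem, for each $\epsilon\in(0,1)$ there is therefore a real polynomial $\Psi(W,X)$, divisible by $WX$, with
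$$
|2\operatorname{Re}\Psi-\Phi|\le\epsilon WZ .
$$
Set $E=(1-WX)^Ne^{-\Psi}$. Then $|E|^2\le e^\epsilon\min\{1,A\}$.

*Step 3: the integral.* We use the argument behind Bode's sensitivity integral. Fix $\xi$ and substitute $X=1/(1+p)$. On $\operatorname{Re}p\ge0$, the function $\log E=N\log(1-WX)-\Psi$ is analytic and $O(|p|^{-1})$. Thus $\log E+1-E=O(|p|^{-2})$, and its integral over the imaginary axis vanishes. Taking real parts gives
$$
\int|1-E|^2\,d\Omega=\int\big(|E|^2-1-\log|E|^2\big)\,d\Omega .
$$
The integrand on the right is at most
$$
(\log|E|^2)^2\le\big(\log^+(1/A)+N|\log D|+WZ\big)^2 .
$$
This bound is integrable. Near the origin we use $D\ge(1-W)^2$, and elsewhere $|\log D|\le CWZ$. Let $\epsilon\to0$ and then $z\to\infty$. Then $|E|^2\to\min\{1,A\}$, and the integral tends to $\mathcal V_0$ by (8).

*Step 4: truncation.* Fix a large $z$ and a small $\epsilon$. Replace the exponential in $E$ by a Taylor polynomial of high degree, and call the result $1-\Pi$. Both divisibility properties hold. Since $|\Psi|\le C|WX|$, the change in $E$ is at most $o(1)\min\{|E|,|WX|\}$ as the degree grows. As $WX\in L^2(\Omega)$, both inequalities follow. □

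### A.2 Representation on the grid

**Lemma A.2:** *Fix $\eta>0$. For large $T$ there is a function $H=H'+H''$ of $(\lambda,\omega)$ with the following properties.*

*(i) $|1-H(\lambda_j,\omega_l)|^2\le(1+2\eta)A_{jl}/\mu$ for all $j,l$.*

*(ii) $T\|H\|^2\le(\mathcal V_0+2\eta)\mu^\rho$ and $T\|H'\|^2=o(\mu^\rho)$.*

*(iii) Fix $c_0\in(0,1]$. Each of $H'$ and $H''$ is within $C\lambda/T$, uniformly in $\lambda\in(0,1]$ and $\omega$, of a real combination $\sum_kw_kH_{c_0\alpha_k,\kappa_k}$ over grid points with*
$$
\sum_k|w_k|\lesssim1,\qquad\frac1{2n}\le\kappa_k\lesssim\frac1n,\qquad\alpha_k\lesssim\alpha_* .
$$
*For $H''$, these points also satisfy $\alpha_*\lesssim\alpha_k$.*

*Proof.* Put $p=n\zeta$ and $\Lambda=\lambda J^b/c_\lambda$. With $\Pi$ from Lemma A.1, define
$$
X_T=\frac1{1+p},\qquad W_T=\frac{L\Lambda}{p+L+L\Lambda},\qquad H=\Pi(W_T,X_T).
$$

*Step 1: bias and variance.* Take $\lambda=\lambda_j$, $\xi=j/J$ and $\nu=n\omega$. Then $\Lambda\asymp\xi^{-b}$, and $A=A_{jl}/\mu$ at $\omega=\omega_l$. By (7),
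$$
|X_T|\le\min\Big\{1,\frac C{1+|\nu|}\Big\},\qquad
|W_T|\le\min\{1,\Lambda\},\qquad
\Big|W_T-\frac\Lambda{1+\Lambda}\Big|\le\frac{|\nu|}L,
$$
and $|1-W_TX_T|\le|\nu|+(1+|\nu|)/\Lambda$. In particular, $(W_T,X_T)-(W,X)\to0$ uniformly for bounded $(\xi,\nu)$.

In a small fixed neighborhood of the origin, divisibility gives $|1-H|^2\le C(|\nu|+\xi^b)^{2N}\le A$. Outside a large fixed ball, (i) holds because $H$ is bounded. In the remaining region $A$ is bounded away from zero, and (i) follows from Lemma A.1 and uniform convergence.

Furthermore, $|H|\le C\min\{1,\xi^{-b}\}/(1+|\nu|)$. Dominated convergence gives $T\|H\|^2/(JM)\to\int|\Pi|^2d\Omega$, which proves the first part of (ii).

*Step 2: products as mixtures.* For integers $i,k\ge1$ and complex $D_0,D_1$ whose connecting segment avoids zero, Feynman's parametrization states that
$$
\frac1{D_0^iD_1^k}=C_{ik}\int_0^1\frac{(1-\tau)^{i-1}\tau^{k-1}}{((1-\tau)D_0+\tau D_1)^{i+k}}\,d\tau,\qquad
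C_{ik}=\frac{\Gamma(i+k)}{\Gamma(i)\Gamma(k)}.
$$
Take $D_0=p+1$ and $D_1=p+L+L\Lambda$. Put $\alpha(\tau)=\tau L\alpha_*/c_\lambda$ and $\kappa(\tau)=(1+\tau(L-1))/n$. Every monomial of $H$ then has the form
$$
X_T^iW_T^k=C_{ik}\int_0^1(1-\tau)^{i-1}\,
\frac{n^{-i}(\alpha(\tau)\lambda)^k}{(\zeta+\kappa(\tau)+\alpha(\tau)\lambda)^{i+k}}\,\frac{d\tau}\tau. \tag{9}
$$
Let $H'$ collect the integrals over $\tau<L^{-2}$, and let $H''$ collect the rest.

By (7), the middle fraction in (9) has modulus at most $4\tau L\Lambda/(1+|p|+\tau L\Lambda)^2$. Integration gives $|H'|\le C\min\{1,\Lambda/L\}/(1+|p|)$. Hence $T\|H'\|^2\le CL^{-1/b}\mu^\rho$, which completes (ii). By the same bound, the range $\alpha(\tau)<T^{-2}$ contributes at most $C\lambda/T$. We discard this range.

The middle fraction in (9) is a constant multiple of
$$
(n\kappa)^{-i}\,\kappa^i\alpha^k\,\partial_\kappa^i\partial_\alpha^{k-1}\big(H_{\alpha,\kappa}/\alpha\big)
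$$
at $(\alpha(\tau),\kappa(\tau))$. Since $n\kappa\ge1$, it is a combination, with bounded coefficients, of derivatives of bounded order of $H_{\alpha,\kappa}$ in $(\log\alpha,\log\kappa)$. The measure $d\tau/\tau$ has mass $O(L)$ on the retained range. It remains to represent each such derivative on the grid.

*Step 3: interpolation.* Let $(\alpha_0,\kappa_0)$ be the point of the form $(c_0\alpha_k,\kappa_k)$ that is nearest to $(\alpha(\tau),\kappa(\tau))$ in logarithmic coordinates. Define
$$
F(z,z')=H_{\alpha_0e^{z/m},\,\kappa_0e^{z'/m}}(\lambda,\omega).
$$
By (7), $F$ is analytic for $|z|,|z'|\le m/5$ and is bounded there by $2\alpha_0\lambda/\kappa_0\le T\lambda$. Interpolate $F$ in each variable at the integers $-m',\dots,m'$, where $m'=\lfloor m/20\rfloor$.

The Lagrange basis polynomial at node $i$ equals
$$
\pm\frac{(m'!)^2}{(m'-i)!\,(m'+i)!}\;\frac z{z-i}\prod_{k=1}^{m'}\Big(1-\frac{z^2}{k^2}\Big).
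$$
It is bounded by an absolute constant on $|z|=3/2$, and hence on $|z|\le3/2$. On this disc, Hermite's remainder formula with a contour of radius $m/5$ bounds the interpolation error in one variable by
$$
C\sup|F|\,\Big(\frac{m'+2}{m/5-m'}\Big)^{2m'+1}\le CT\lambda\,4^{-m'}.
$$
The error in two variables is at most $Cm$ times larger, so it is $\lambda$ times a negligible quantity.

The target point satisfies $|z|,|z'|\le1/2$. By Cauchy's estimates, differentiating the interpolant there represents each required derivative with an error of the same kind. The weights are real, do not depend on $(\lambda,\omega)$, and have total absolute value at most $Cm^C$. All nodes are within a factor of two of the target, so they belong to the grid and to the stated ranges. Integrating over $\tau$ proves (iii). □

## B Linearization of the candidates

This appendix shows that the candidates used in Lemma A.2 are close to linear filters with transfer function (4).

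### B.1 Preliminaries

Define $S:\ell^2\to L^2(P)$ by $(S\theta)(x)=\langle\theta,a(x)\rangle$, and let $\Sigma=S^*S=\operatorname{diag}(\lambda_j)$. Put $c_\delta=\Pr(|\varepsilon_t|\le\delta)$ and $B=\gamma\,\mathrm{Id}-\alpha c_\delta\Sigma$. Extend $G$ periodically in $t$. The *linearized candidate* is
$$
\bar\theta_t=\alpha c_\delta\sum_{i\ge0}B^iS^*G_{t-i}+\alpha\sum_{i=0}^{t-1}B^ia_{t-i}\,\psi_\delta(\varepsilon_{t-i}). \tag{10}
$$
The $j$th coefficient of $S\bar\theta_{t-1}$ is the output of the filter $H_{c_\delta\alpha,\kappa}(\lambda_j,\cdot)$. Its input is the $j$th coefficient of $G_t$ plus, from $t=1$ onward, the serially uncorrelated noise $\phi_j(x_t)\psi_\delta(\varepsilon_t)/c_\delta$.

For a random sequence, write $[\![z]\!]^2=T^{-1}\sum_{t=1}^T\mathbb E\|z_t\|^2$, with the norm of $\mathbb R$, $\ell^2$ or $L^2(P)$ as appropriate.

*Contraction.* As in Lemma A.3 of KBS, the update (1) multiplies the difference of two states by $\gamma\,\mathrm{Id}-x\alpha\,a_t\otimes a_t$ for some $x\in[0,1]$. On our grid this operator has norm at most $\gamma$. In particular, $\|\theta_t\|\le\gamma\|\theta_{t-1}\|+\alpha|y_t|$.

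*Moments.* The part of $G_t$ with $2^i\le j<2^{i+1}$ has $L^2(P)$ norm at most $C\sqrt T\,2^{-is}$ and supremum at most $C\sqrt T\,2^{i(b/2-s)}$. By interpolation, $\|G_t\|_{L^q(P)}\le C\sqrt T$ for some $q>2$. After decreasing $q>2$ if necessary, the $q$th moments of $y_t$, $\|\theta_t\|$ and $\|\bar\theta_t\|$ are bounded by a power of $T$.

*Decoupling.* Let $\mathcal F_t$ be generated by the data up to $t$. By the coupling lemma of Berbee (1979), there is a copy of $(x_t,\varepsilon_t)$ that is independent of $\mathcal F_{t-m}$ and differs from the original with probability at most the mixing coefficient at lag $m$. This probability is negligible.

Let $F$ be an $\mathcal F_{t-m}$-measurable random function. Suppose that its values at both pairs have a moment of fixed order above one that is bounded by a power of $T$. By Hölder's inequality, $\mathbb E[F(x_t,\varepsilon_t)\mid\mathcal F_{t-m}]$ equals the integral of $F$ under the marginal law, up to a term with negligible mean norm. We call this step *decoupling*. The moment bounds above justify each use of it.

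Deleting the noise terms dated after $t-m$ changes $S\bar\theta_{t-1}$, uniformly in $x$, by a variable with root mean square $\lesssim\alpha$. Let $u_t=G_t-\sum_kw_kS\bar\theta_{k,t-1}$ with $\sum_k|w_k|\lesssim1$. Decoupling then gives
$$
\big|\,[\![u_t(x_t)]\!]-[\![u]\!]\,\big|\lesssim\max_k\alpha_k. \tag{11}
$$

### B.2 The linearization error

**Lemma B.1:** *Let Assumption 3.1 hold. Consider grid candidates with $1/(2n)\le\kappa\lesssim1/n$ and $\alpha\lesssim\alpha_*$. Suppose that either*

*(a) $\delta=\infty$ and $s>b-1$, or*

*(b) $\delta<\infty$ is fixed, $\alpha_*\lesssim\alpha$, and the conditions of Theorem 3.3 hold.*

*Then, for some $c>0$ and uniformly over these candidates and $G\in\mathcal G$,*
$$
\frac1T\sum_{t=T_0+1}^T\mathbb E\big(f_t-\langle\bar\theta_{t-1},a_t\rangle\big)^2\le\frac{CT^{-c}}\mu .
$$

*Proof.* The factor $\gamma^{T_0}\le e^{-T_0/(2n)}$ is negligible. By contraction, we may therefore start (1) at $\theta_0=\bar\theta_0$. Put $d_t=\theta_t-\bar\theta_t$, with $d_t=0$ for $t\le0$, and $z_t=\langle d_{t-1},a_t\rangle$. We bound $[\![z]\!]$.

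**Part (a).** *Step 1: the error of the linearized candidate.* Put $u_t=G_t-S\bar\theta_{t-1}$ and $U=[\![u]\!]$. We have $\|H_{\alpha,\kappa}\|^2\le\alpha\sum_j\lambda_j\le\alpha$. Parseval's identity gives
$$
U^2\le Q\sup_{j,l}\frac{|1-H_{\alpha,\kappa}(\lambda_j,\omega_l)|^2}{A_{jl}}+\sigma^2\alpha,
\qquad
|1-H_{\alpha,\kappa}|\le\min\Big\{2,\frac{|\omega|+\kappa}{\alpha\lambda}\Big\}. \tag{12}
$$
If $A_{jl}<\mu$, then $j<J$ and $|\omega_l|<1/n$. In that case $\alpha|1-H_{\alpha,\kappa}|^2/A_{jl}\lesssim j^{b-2s}/n\le1/n+\alpha_*/\mu$. Otherwise this ratio is at most $4\alpha/\mu$. Hence
$$
\alpha U^2\lesssim1/n+\alpha_*/\mu+\alpha_*^2. \tag{13}
$$

*Step 2: an energy inequality.* We use the energy method of Hassibi et al. (1996). With $\Xi_t=a_tu_t(x_t)-S^*u_t$, the gap satisfies $d_t=\gamma d_{t-1}+\alpha(\Xi_t-a_tz_t)$. Since $2\gamma-2\alpha\ge1$,
$$
\|d_t\|^2\le\|d_{t-1}\|^2-\alpha z_t^2+2\alpha\gamma\langle d_{t-1},\Xi_t\rangle+2\alpha^2\|\Xi_t\|^2 .
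$$
Summation gives
$$
[\![z]\!]^2\le2\Big|\frac1T\sum_t\mathbb E\langle d_{t-1},\Xi_t\rangle\Big|+2\alpha[\![\Xi]\!]^2. \tag{14}
$$

*Step 3: the cross term.* Put $V=U+\alpha$. By (11), $[\![\Xi]\!]\lesssim V$. Let $d_t'=\gamma^{m-1}d_{t-m}$, and let $u_t'$ be $u_t$ without the noise terms dated after $t-m$. The recursion gives $[\![d_{t-1}-d_t']\!]\lesssim\alpha([\![z]\!]+V)$. Together with decoupling, this yields
$$
[\![(Sd_t')(x_t)]\!]+[\![Sd']\!]\lesssim[\![z]\!]+\alpha V .
$$
Now write
$$
\langle d_{t-1},\Xi_t\rangle=(Sd_{t-1})(x_t)\,u_t(x_t)-\int(Sd_{t-1})\,u_t\,dP .
$$
Replacing $d_{t-1}$ by $d_t'$ changes the average expectation by $\lesssim\alpha([\![z]\!]+V)V$. Replacing $u_t$ by $u_t'$ then changes it by $\lesssim\alpha([\![z]\!]+\alpha V)$. What remains is negligible by decoupling.

Thus (14) gives $[\![z]\!]^2\lesssim\alpha V^2+\alpha(V+1)[\![z]\!]$, and so $[\![z]\!]^2\lesssim\alpha U^2+\alpha^2$. Part (a) follows from (6) and (13).

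**Part (b).** We use the following inequality of Pinelis (1994). A Hilbert-valued martingale that starts at zero and has increments bounded by $b_i$ exceeds $x$ in norm with probability at most $2\exp(-x^2/(2\sum_ib_i^2))$.

*Step 1: the linearized error is uniformly small.* Since $2s\ge b$, we can write $G_t=S\theta_t^*$ with $\theta_t^*\in\ell^2$. By Cauchy–Schwarz, the deterministic part of $\theta_t^*-\bar\theta_{t-1}$ has squared norm at most
$$
2Q\sup_j\lambda_j^{-1}\sum_l\frac{|1-H_{c_\delta\alpha,\kappa}(\lambda_j,\omega_l)|^2}{A_{jl}}. \tag{15}
$$
By (12), the modulus in (15) is $\lesssim\min\{1,(1+|l|/M)(j/J)^b\}$. Since $r>3/2$,
$$
\sum_lA_{jl}^{-1}\le Cj^{-2s+s/r},\qquad\sum_ll^2A_{jl}^{-1}\le Cj^{-2s+3s/r}.
$$
Recall that $M=J^{s/r}$. The $j$th term of (15) is therefore $\lesssim J^{-2b}j^{3b-2s+s/r}$ for $j\le J$, and $\lesssim j^{b-2s+s/r}$ for $j>J$. Hence (15) is $\lesssim J^{-2b}+J^{b-2s+s/r}$.

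By the martingale inequality, outside an event of negligible probability the noise part has squared norm $\lesssim\alpha^2/\kappa\lesssim J^{2b-1-2s}$ for all $t$. Our conditions make each of the exponents $-2b$, $b-2s+s/r$ and $2b-1-2s$ smaller than $-2s/3$. For a small $c_1>0$, put $\varrho=J^{-s/3}T^{-c_1}$. Outside an event of negligible probability,
$$
\max_t\|\theta_t^*-\bar\theta_{t-1}\|\le\varrho,\qquad\text{and moreover}\qquad\alpha\lesssim\alpha^2/\kappa\lesssim\varrho^2. \tag{16}
$$

*Step 2: decomposition of the gap.* Let $v_t=\theta_t^*-\theta_{t-1}$. Then $d_t=Bd_{t-1}+\alpha\Xi_t(v_t)$, where now
$$
\Xi_t(v)=a_t\big\{\psi_\delta(\varepsilon_t+\langle v,a_t\rangle)-\psi_\delta(\varepsilon_t)\big\}-c_\delta\Sigma v .
$$
This map is 2-Lipschitz and vanishes at zero. For fixed $v$ its mean is $S^*\mathcal N(Sv)$, where $\mathcal N(x)=\mathbb E\psi_\delta(\varepsilon_t+x)-c_\delta x$. By symmetry, $\mathcal N(0)=\mathcal N'(0)=0$ and $\mathcal N''(x)=p_\varepsilon(\delta+x)-p_\varepsilon(\delta-x)$. Hence $|\mathcal N(x)|\le C|x|^3$.

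With $t'=\max\{t-m,0\}$, the vector $\theta_t^*-\gamma^{t-1-t'}\theta_{t'}$ is $\mathcal F_{t-m}$-measurable and lies within $m\alpha\delta$ of $v_t$. Let $v_t'$ be its projection on the ball of radius $3\varrho$. By decoupling,
$$
\Xi_t(v_t')=S^*\mathcal N(Sv_t')+D_t+o_t .
$$
Here $D_t=\Xi_t(v_t')-\mathbb E[\Xi_t(v_t')\mid\mathcal F_{t-m}]$, and $o_t$ is bounded with negligible mean norm. We have $\|D_t\|\le12\varrho$, and the $D_t$ are martingale differences along each residue class modulo $m$. Define $d_t^\circ=\alpha\sum_{i=1}^tB^{t-i}\Xi_i(v_i')$.

*Step 3: the projection is inactive.* For $i\ge1$ we have $\|SB^i\|=\|B^iS^*\|\le e^{-\kappa i}(c_\delta\alpha i)^{-1/2}$. Therefore
$$
\alpha\sum_{i\ge0}\|SB^i\|\le C\sqrt{\alpha/\kappa}\lesssim J^{b/2}. \tag{17}
$$
Apply the martingale inequality to each residue class. Outside an event of negligible probability,
$$
\max_t\|d_t^\circ\|\lesssim J^{b/2}\varrho^3+\varrho\alpha/\sqrt\kappa .
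$$
This is smaller than $\varrho$ by a power of $T$, because $\varrho^2\le J^{-b}$.

We work outside both exceptional events. Suppose that $\|d_i\|\le\varrho$ for all $i<t$. Then $\|v_i\|\le2\varrho$ for $i\le t$ by (16). The projections up to $t$ are thus inactive, and $\|v_i-v_i'\|\le m\alpha\delta$. It follows that $\|d_t-d_t^\circ\|\lesssim\alpha^2/\kappa\lesssim\varrho^2$, so $\|d_t\|\le\varrho$ for large $T$. By induction this holds for all $t$. Then (17) also gives
$$
\|S(d_t-d_t^\circ)\|\lesssim J^{b/2}\alpha\lesssim J^{-1-s}.
$$

*Step 4: the forecast gap.* On each coefficient $j$, convolution with $\alpha SB^iS^*$ has $\ell^1$ norm at most $1/c_\delta$. The cubic term therefore contributes at most $C\varrho^6$ to $[\![Sd^\circ]\!]^2$.

Next, $\sum_i\alpha^2\|SB^iv\|^2\le\alpha\|v\|^2/c_\delta$ for every $v$. By orthogonality within residue classes, the terms $D_t$ contribute at most $Cm\alpha\varrho^2\lesssim J^{-1-2s}$. All states are bounded by a power of $T$, so the exceptional events contribute a negligible amount. Thus
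$$
[\![Sd]\!]^2\lesssim J^{-2s}(T^{-6c_1}+J^{-1}).
$$
Finally, $\|d_{t-1}-\gamma^{m-1}d_{t-m}\|\lesssim\alpha$ outside the exceptional events. Decoupling gives $[\![z]\!]\lesssim[\![Sd]\!]+\alpha$. Since $J^{2s}=\mu$, part (b) follows from (6). □

## C Proofs of Theorems 3.1 and 3.3

Take $\varsigma=\sigma^2$ for Theorem 3.1 and $\varsigma=1/I$ for Theorem 3.3, and fix $\eta\in(0,1)$. Steps 1 and 2 construct deterministic weights with nearly minimax risk. Step 3 shows that the ensemble performs as well as these weights. All bounds are uniform over $\mathcal G$.

*Step 1: weights for Theorem 3.1.* Represent $H$ by Lemma A.2 (iii) with $c_0=1$, and assign the resulting weights $\mathbf w$ to squared-loss candidates. Let $u_t=G_t-\sum_kw_kS\bar\theta_{k,t-1}$. The grid error $C\lambda/T$ changes the root bias and the root variance by $O(1/T)$. By Parseval's identity, Lemma A.2 and (5),
$$
T[\![u]\!]^2\le(1+2\eta)\frac{TQ}\mu+\varsigma(\mathcal V_0+2\eta)\mu^\rho+o(\mu^\rho)
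\le(1+C\eta+o(1))R_T^*(\varsigma).
$$
By (6) and (11), evaluating $u_t$ at $x_t$ changes $[\![u]\!]$ by $o(\mu^{-1/2})$. Since $\sum_k|w_k|\lesssim1$, Lemma B.1 shows that replacing the linearized candidates by the actual ones also costs $o(\mu^{-1/2})$. Therefore
$$
R_T(\mathbf w^\top\mathbf f,G)\le(1+C\eta+o(1))R_T^*(\varsigma), \tag{18}
$$
where $C$ does not depend on $\eta$.

*Step 2: weights for Theorem 3.3.* The functions $\psi_\delta$ with rational $\delta$ span the odd, continuous, piecewise linear functions that have rational knots and are eventually constant. These are dense among the odd functions in $L^2(p_\varepsilon)$.

The score $\mathsf s=-p_\varepsilon'/p_\varepsilon$ is odd, and integration by parts gives $\mathbb E[\psi_\delta\mathsf s]=c_\delta$. Approximate $\mathsf s/I$ in this span and normalize the approximation $\chi$ so that $\mathbb E[\chi\mathsf s]=1$. This gives a finite sum
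$$
\chi=\sum_i\pi_i\,\psi_{\delta_i}/c_{\delta_i},\qquad\sum_i\pi_i=1,\qquad\mathbb E\chi(\varepsilon_t)^2\le(1+\eta)/I .
$$
Its thresholds belong to the pool for large $T$.

Represent $H'$ with squared-loss candidates. For each $i$, represent $\pi_iH''$ with candidates of threshold $\delta_i$, using $c_0=c_{\delta_i}$. Up to grid errors, the linearized combination applies $H$ to the signal, $H'$ to the noise $\phi_j(x_t)\varepsilon_t$, and $H''$ to the noise $\phi_j(x_t)\chi(\varepsilon_t)$. Its root variance is at most
$$
\sigma\|H'\|+\sqrt{(1+\eta)/I}\,\|H''\|+O(1/T)=\sqrt{(1+\eta)/I}\,\|H\|+o(\mu^{-1/2}).
$$
Lemma B.1 (a) applies to the candidates for $H'$, and Lemma B.1 (b) to those for $H''$. As in Step 1, we obtain (18) with $\varsigma=1/I$.

*Step 3: estimation of the weights.* All sums in this step run over $T_0<t\le T$. Put $h_t=\mathbf f_t^\top P_{t-1}\mathbf f_t$ and $q_t=h_t/(1+h_t)$. Completing the square at each update, and using the rank-one determinant formula, gives
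$$
\sum_t\frac{(y_t-\mathbf f_t^\top\hat{\mathbf w}_{t-1})^2}{1+h_t}
=\min_{\mathbf v}\Big\{\|\mathbf v\|^2+\sum_t(y_t-\mathbf f_t^\top\mathbf v)^2\Big\},
\qquad
\sum_tq_t\le K\log\Big(1+\sum_t\|\mathbf f_t\|^2\Big).
$$
By Jensen's inequality and the moment bounds, $\mathbb E\sum_tq_t\lesssim1$.

By (2) and convexity,
$$
(y_t-\hat y_t^{\rm ens})^2\le(1-q_t)(y_t-\mathbf f_t^\top\hat{\mathbf w}_{t-1})^2+q_ty_t^2 .
$$
The error $\varepsilon_t$ is independent of $x_t$ and the past. Summing, taking expectations and subtracting the error variances gives
$$
R_T(\hat y^{\rm ens},G)\le R_T(\mathbf w^\top\mathbf f,G)+\|\mathbf w\|^2+\mathbb E\sum_tq_t\big(\sigma^2+G_t(x_t)^2\big). \tag{19}
$$

To bound the last term, put $\mu'=\mu T^{c}$ and split $G=G'+G''$, where $G'$ contains the coefficients with $A_{jl}\le\mu'$. Then $\sum_t\mathbb EG_t''(x_t)^2\le TQ/\mu'=o(T/\mu)$.

We have $\lambda_j^{-1}\le CA_{jl}^{b/(2s)}$, $1+|l|\le CA_{jl}^{1/(2r)}$ and $\sum_j\lambda_j\phi_j(x)^2\le1$. Cauchy–Schwarz therefore gives
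$$
G_t'(x)^2\le2Q\sum_{A_{jl}\le\mu'}\frac{\phi_j(x)^2}{A_{jl}}
\le C\sum_{A_{jl}\le\mu'}\frac{\lambda_j\phi_j(x)^2A_{jl}^{\rho_+-1}}{1+|l|}
\lesssim\max\{1,(\mu')^{\rho_+-1}\}.
$$
Since $\mu^{\rho_+-1}=\alpha_*T/\mu$, this is smaller than $T/\mu$ by a power of $T$ when $c$ is small.

The last two terms of (19) are thus $o(T/\mu)=o(R_T^*(\varsigma))$. Combining (18) and (19) and letting $\eta\to0$ proves Theorem 3.1 and the upper bound in Theorem 3.3. The lower bound in Theorem 3.3 is Theorem 3.2. □

## D Lower bounds

### D.1 Proof of Theorem 3.2

*Step 1: a prior.* Take $\varsigma=1/I$ and fix $\eta\in(0,1)$. Let the $g_{jl}$ be independent $N(0,\tau_{jl})$, independent of the predictors and errors, with
$$
\tau_{jl}=\frac{1-\eta}{TI}\min\Big\{\Big(\frac\mu{A_{jl}}-1\Big)_+,\frac1\eta\Big\}.
$$
Only $O(\mu^\rho)$ of these variances are nonzero. By Riemann summation, (5) and (8), we have $\sum A_{jl}\tau_{jl}\le(1-\eta+o(1))Q$. Each summand is at most $C\mu^{-\rho}$. Bernstein's inequality for weighted chi-squared variables gives $\Pr(G\notin\mathcal G)\le e^{-c\mu^\rho}$.

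The members of $\mathcal G$ in the support of the prior are uniformly bounded by a power of $T$. Clipping forecasts at this bound does not increase their risk on these members. After clipping, the event $G\notin\mathcal G$ contributes a negligible amount to the Bayes risk. It is therefore enough to bound the Bayes risk from below.

*Step 2: a determinant bound.* Let $z_t$ be the vector with entries $\sqrt{\tau_{jl}}\,\phi_j(x_t)e_l(t)$ for $\tau_{jl}>0$. Then $G_t(x_t)=z_t^\top\vartheta$ for a standard normal vector $\vartheta$. Put $V_t=\mathrm{Id}+I\sum_{i\le t}z_iz_i^\top$.

Condition on all predictors. The matrix $V_{t-1}$ is the sum of the prior information and the Fisher information in $y_1,\dots,y_{t-1}$. By the van Trees inequality (Gill and Levit, 1995), every estimator of $z_t^\top\vartheta$ from these data has Bayes mean squared error at least
$$
z_t^\top V_{t-1}^{-1}z_t\ge\frac1I\log\big(1+Iz_t^\top V_{t-1}^{-1}z_t\big)=\frac1I\log\frac{\det V_t}{\det V_{t-1}} .
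$$
The Bayes risk is thus at least $I^{-1}\mathbb E[\log\det V_T-\log\det V_{T_0}]$.

*Step 3: evaluation.* We have $\mathbb E\|z_t\|^2\le C\mu^\rho/T$ and $\|z_t\|^2\le CMJ^b/T=C\alpha_*$. Hence
$$
\mathbb E\log\det V_{T_0}\le I\sum_{t\le T_0}\mathbb E\|z_t\|^2=o(\mu^\rho).
$$
Let $\Delta=V_T-\mathbb EV_T$. Cauchy–Schwarz at lags below $m$ and decoupling at the other lags give $\mathbb E\|\Delta\|_F^2\le Cm\alpha_*\mu^\rho=o(\mu^\rho)$.

On matrices $V\succeq\mathrm{Id}$, the second derivative of $\log\det V$ in direction $\Delta$ is at least $-\|\Delta\|_F^2$. Since $\mathbb EV_T=\operatorname{diag}(1+TI\tau_{jl})$, Taylor's formula gives
$$
\mathbb E\log\det V_T\ge\sum_{j,l}\log(1+TI\tau_{jl})-o(\mu^\rho).
$$
After division by $\mu^\rho$, the sum converges to
$$
\int\log\big(1+(1-\eta)\min\{(1/A-1)_+,1/\eta\}\big)\,d\Omega .
$$
As $\eta\to0$, this increases to $\mathcal V/\rho$ by (8). The theorem follows from (5). □

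### D.2 Proof of Theorem 3.4

We show that a nonnegative combination that tracks one fine component must have a large variance in the first component.

*Step 1: the test function.* Put $\mu_+=T^{1/(1+\rho_+)}$, $J=\lceil\mu_+^{1/(2s)}\rceil$ and $l=\lceil\mu_+^{1/(2r)}\rceil$. Let $\omega=\omega_l$, which tends to zero. Take $G_t=g\,\phi_Je_l(t)$ with $g=(Q/A_{Jl})^{1/2}$. Then
$$
g^2\asymp1/\mu_+,\qquad\omega\lambda_1/\lambda_J\asymp\mu_+^{\rho_+}/T=1/\mu_+. \tag{20}
$$
Fix $t>T_0$ and write $w_k=w_{k,t}$. Let $F_j$ be the $j$th coefficient of $F=\sum_kw_kS\theta_{k,t-1}$. Since $x_t$ is independent of $F$, the risk at time $t$ is $\mathbb E\|F-G_t\|^2_{L^2(P)}$. Define
$$
h_j(i)=\sum_kw_k\alpha_k\lambda_j(\gamma_k-\alpha_k\lambda_j)^i,\qquad0\le i\le t-2,
$$
and $h_j(i)=0$ for larger $i$. These sequences are nonnegative and nonincreasing.

Unrolling (1) and using independence gives
$$
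\mathbb EF_J=g\sum_ih_J(i)\,e_l(t-1-i),\qquad
\mathbb E\big[F_1\phi_1(x_{t-1-i})\varepsilon_{t-1-i}\big]=\sigma^2h_1(i).
$$
The variables $\phi_1(x_i)\varepsilon_i/\sigma$ are centered and orthonormal. Bessel's inequality gives $\operatorname{Var}F_1\ge\sigma^2\|h_1\|_2^2$.

*Step 2: comparison of the two components.* For candidates $k$ and $k'$, put $q_j=(\gamma_k-\alpha_k\lambda_j)(\gamma_{k'}-\alpha_{k'}\lambda_j)$. For $x,x'\in[0,1]$, the number $1-(1-x)(1-x')$ lies between $(x+x')/2$ and $x+x'$. Hence $1-q_1\le2(\lambda_1/\lambda_J)(1-q_J)$.

For $q\in[0,1)$, the sum $\sum_{i=0}^{t-2}q^i$ lies between one half of $\min\{t-1,1/(1-q)\}$ and this minimum. It follows that
$$
\sum_{i=0}^{t-2}q_1^i\ge\frac{\lambda_J}{4\lambda_1}\sum_{i=0}^{t-2}q_J^i .
$$
Multiply by $w_kw_{k'}\alpha_k\alpha_{k'}\lambda_1^2$, which is nonnegative, and sum over $k$ and $k'$. This gives
$$
\|h_1\|_2^2\ge\frac{\lambda_1}{4\lambda_J}\|h_J\|_2^2. \tag{21}
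$$

*Step 3: bias or variance.* Let $i_0=\lceil1/\omega\rceil$. Use Cauchy–Schwarz for $i<i_0$ and Abel summation for $i\ge i_0$. Since $h_J(i_0)\le\|h_J\|_2/\sqrt{i_0}$,
$$
\Big|\sum_ih_J(i)e^{-\mathrm i\omega i}\Big|\le\sqrt{i_0}\,\|h_J\|_2+\frac{\pi h_J(i_0)}\omega\le\frac{C\|h_J\|_2}{\sqrt\omega}.
$$
Thus $|\mathbb EF_J|\le Cg\|h_J\|_2/\sqrt\omega$.

The sequence $e_l(t)^2$ has average one and is at most two. Hence $|e_l(t)|\ge1/2$ on at least $3T/7-T_0$ evaluation dates. Consider such a date. If $|\mathbb EF_J|\le g/4$, the squared bias is at least $g^2/16$. Otherwise $\|h_J\|_2^2\ge c\,\omega$, and (21) gives $\operatorname{Var}F_1\ge c\,\omega\lambda_1/\lambda_J$.

By (20), the risk on this date is at least $c/\mu_+$ in both cases. Summing over these dates gives $R_T(\hat y,G)\ge cT/\mu_+=c\,T^{\rho_+/(1+\rho_+)}$. □
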